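# Compression Is Reverse Diffusion: White-Box Autoencoding via the Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box autoencoders rest on the hypothesis that gradient descent on the coding rate of a set of tokens reverses a diffusion. Existing guarantees for such token dynamics concern known orthogonal subspaces at low noise, or Gaussian data. In this work, we prove the hypothesis for Shannon's rate-distortion function and its restrictions to general codebook classes, with finitely many tokens, finitely many layers, and any noise level. Each layer sees only the output of the previous one, and the equation being solved is ill-posed. Nevertheless, errors do not compound: every layer recovers the input distribution at the rate \(\sqrt{\text{complexity}/N}\) of a single maximum likelihood fit, up to a logarithm. With unrestricted codebooks, the layers are self-attention operators, and they converge to the probability flow of every sub-Gaussian distribution with the optimal exponent. The encoder has an exact decoder, and the same layers perform masked completion whenever the masks identify the distribution. The proof rests on a maximum principle: up to discretization, the joint density of the tokens never exceeds their maximized likelihood.

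## 1 Introduction

A white-box network is obtained by unrolling an optimization algorithm, so that each layer improves an explicit objective. This explains what one layer does, but not what many layers do to the data distribution. We answer the second question for networks that compress their tokens. Further background is in Appendix A.

**Reverse diffusion from noisy tokens.** Given the score of the data at every noise level, the probability flow ODE transports noisy data to clean data (Y. Song et al., 2021). A network that sees only its current tokens has no such score. It must solve the backward heat equation from a finite sample that it has itself already moved. Smart et al. (2026) propose that self-attention does this and prove recovery for Gaussian priors. Ganguly and Sengupta (2026) obtain recovery rates, again for Gaussian priors.

**White-box networks and compression.** ReduNet and CRATE take gradient steps on a coding rate (Chan et al., 2022; Yu et al., 2023). Pai et al. (2024) build a masked autoencoder by substituting this gradient for the score along the entire diffusion. Their theorem covers one step, at small noise, with known orthogonal subspaces. Their decoder is a learned partial inverse, and they leave layer-wise training to future work. Wang et al. (2025) analyze many layers of a thresholded attention operator, also for known orthogonal subspaces at small noise.

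**Our contributions.** We replace the log-determinant coding rate of these works by the rate-distortion function that it approximates, and prove that the substitution is then valid along the whole trajectory. Our main theorem bounds the error at every layer, without accumulation in depth and with no separation or smoothness assumption on the data. It yields optimal rates for recovering the probability flow and the clean distribution. We also construct an exact decoder and prove a guarantee for masked completion. Since each layer is fitted to its own input, these are also guarantees for layer-wise training.

## 2 Approach

### 2.1 Setup and Notation

The tokens are the columns of \(Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}\). We write \(|\cdot|\) for Euclidean and Frobenius norms, \(\|\cdot\|_1\) for the \(L^1\) norm, and \(\varphi_t\) for the density of \(\mathcal N(0,tI)\). A *codebook* is a probability measure \(\nu\) on \(\mathbb R^d\). Its noisy density and posterior mean are
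\[
p_{\nu,t}=\nu*\varphi_t,\qquad m_{\nu,t}(z)=z+t\nabla\log p_{\nu,t}(z).
\]
The clean distribution \(\nu_\star\) is unknown, and we abbreviate \(p^\star_t=p_{\nu_\star,t}\). Unless stated otherwise, the input \(Z^0\) has independent columns with density \(p_T^\star\), where \(T\) is known. For \(0<\tau<T\), let \(\Psi\) be the map from time \(T\) to time \(\tau\) of the probability flow
\[
\dot z=-\tfrac12\nabla\log p^\star_t(z). \tag{1}
\]
It transports \(p^\star_T\) to \(p^\star_\tau\).

A *codebook class* \(\mathcal C\) is a nonempty weakly closed set of codebooks with \(\int|x|^2d\nu\le r^2\) for some \(r\). It is weakly compact. One example is the class \(\mathcal C_r\) of all codebooks on the closed centered ball of radius \(r\). Another is the subspace model analyzed by Pai et al., without their orthogonality assumption:
\[
\mathcal C_{\rm sub}=\Big\{\tfrac1K\textstyle\sum_{k=1}^K\mathcal N(0,U_kU_k^\top):\ U_k\in\mathbb R^{d\times p},\ U_k^\top U_k=I\Big\}.
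\]
We also use the set \(\mathcal C_{\rm all}\) of all codebooks.

### 2.2 Objective and Optimization

The *coding rate* of \(Z\) at precision \(t\) is
\[
R_t(Z)=\min_{\nu\in\mathcal C}R_t(Z\mid\nu),\qquad 
R_t(Z\mid\nu)=-\sum_{i=1}^N\log\int e^{-|z_i-x|^2/2t}\,\nu(dx). \tag{2}
\]
For \(\mathcal C_{\rm all}\), this is \(N\min_D\{R(D)+D/2t\}\), where \(R(D)\) is Shannon's rate-distortion function of the empirical distribution of the tokens (Blahut, 1972). Minimizers then exist and are supported in the convex hull of the tokens, because projecting an outside point onto the hull brings it closer to every token.

Fix a depth \(L\), and define the step size \(\kappa\in(0,1)\) by \((1-\kappa)^{2L}=\tau/T\). Put \(t_\ell=(1-\kappa)^{2\ell}T\). Let \(\nu^\ell\) be a Borel choice of minimizer of \(R_{t_\ell}(Z^\ell\mid\cdot)\). The encoder is
\[
z_i^{\ell+1}=(1-\kappa)z_i^\ell+\kappa\, m_{\nu^\ell,t_\ell}(z_i^\ell),\qquad 0\le\ell<L. \tag{3}
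\]
Wherever \(R_{t_\ell}\) is differentiable, which is almost everywhere, this is the gradient step
\[
Z^{\ell+1}=Z^\ell-\kappa t_\ell\nabla R_{t_\ell}(Z^\ell).
\]
Once the codebooks are fitted, the layers compose to a map \(f:\mathbb R^d\to\mathbb R^d\), with \(z_i^L=f(z_i^0)\), which also applies to new tokens.

**The layers are attention operators.** For \(\mathcal C_{\rm sub}\), Gaussian conditioning gives the multi-head subspace denoiser of Yu et al. (2023):
\[
m_{\nu,t}(z)=\frac1{1+t}\sum_k\operatorname{softmax}_k\!\Big(\frac{|U_k^\top z|^2}{2t(1+t)}\Big)U_kU_k^\top z .
\]
For \(\mathcal C_{\rm all}\), let \(\nu\) be optimal and put \(a_i(x)=\varphi_t(z_i-x)/p_{\nu,t}(z_i)\). Perturbing \(\nu\) toward a point mass shows that \(\sum_ia_i\le N\) everywhere (Lindsay, 1983). Equality holds \(\nu\)-almost everywhere, since \(\int a_i\,d\nu=1\). The gradient of \(\sum_ia_i\) vanishes at those points, so they satisfy \(x=\frac1N\sum_ja_j(x)z_j\). Therefore
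\[
Z^{\ell+1}=(1-\kappa)Z^\ell+\kappa Z^\ell W,\qquad W_{ij}=\frac1N\int a_ia_j\,d\nu .
\]
This is residual self-attention with a symmetric, doubly stochastic attention matrix.

Some change of objective is necessary. The exact gradient of the log-determinant rate in Pai et al. is \(\beta\sum_kU_k(I+\beta U_k^\top ZZ^\top U_k)^{-1}U_k^\top Z\). Descent along it applies one linear map to all tokens, so it cannot converge to a nonlinear \(\Psi\).

### 2.3 Compression Reverses Diffusion

Let \(H_t\) be the logarithm of the least number of probability densities \(g_j\) such that every \(\nu\in\mathcal C\) satisfies
\[
p_{\nu,t}\le(1+1/N)\,g_j\quad\text{for some }j. \tag{4}
\]
This is a bracketing entropy, the usual measure of complexity for a single maximum likelihood fit.

**Theorem 1** (Informal version of Theorem 6). *Let \(\nu_\star\in\mathcal C\) and \(H=\max_\ell H_{t_\ell}\). For every depth above an explicit polynomial threshold and every layer \(\ell\),*
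\[
\mathbb E\,\|\nu^\ell*\varphi_T-\nu_\star*\varphi_T\|_1\lesssim\sqrt{(H+1)/N}\,\log(2dN).
\]
*Moreover, the average over \(Z^\ell\) of any test function bounded by one has expected distance \(O(\sqrt{(H+1)/N})\) from its mean under \(\nu^\ell*\varphi_{t_\ell}\). The constants are universal.*

Thus the tokens at layer \(\ell\) behave like a sample at noise level \(t_\ell\), and their codebook stays correct however often it is refitted.

We outline the mechanism here and give the proof in Appendix B. The maximized likelihood
\[
F_t(Z)=\max_{\nu\in\mathcal C}\prod_ip_{\nu,t}(z_i)=(2\pi t)^{-dN/2}e^{-R_t(Z)} \tag{5}
\]
is a maximum of solutions of the heat equation, hence a subsolution. In reverse time, this makes it an upper barrier for any density transported by its own score. The joint density of the tokens starts below \(F_T\), so it stays below \(F_t\), whose total mass is at most \(e^{H+1}\). The cost of overfitting is therefore paid only once.

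### 2.4 Constructing an Exactly Invertible Layer

The decoder takes implicit gradient ascent steps on the same objective.

**Proposition 2.** *For every codebook class, and for \(\mathcal C_{\rm all}\), the map*
\[
\Gamma_\ell(Y)=\arg\min_Z\ \tfrac12|Z-Y|^2-\kappa t_\ell R_{t_\ell}(Z)
\]
*is well defined, and \(\Gamma_\ell(Z^{\ell+1})=Z^\ell\) for every input. The decoder \(\Gamma_0\circ\dots\circ\Gamma_{L-1}\) is \(\sqrt{T/\tau}\)-Lipschitz.*

*Proof.* Write \(t=t_\ell\). The function
\[
\Phi(Z)=\tfrac12|Z|^2-tR_t(Z)=\max_\nu\sum_it\log\int e^{(\langle z_i,x\rangle-|x|^2/2)/t}\,\nu(dx)
\]
is convex, and \([m_{\nu^\ell,t}(z_i^\ell)]_i\) is a subgradient at \(Z^\ell\). Hence \(Z^{\ell+1}\in\partial\Theta(Z^\ell)\), where \(\Theta=\frac{1-\kappa}2|\cdot|^2+\kappa\Phi\) is \((1-\kappa)\)-strongly convex. Since \(\Gamma_\ell(Y)\) minimizes \(\Theta(Z)-\langle Y,Z\rangle\), we have \(\Gamma_\ell=(\partial\Theta)^{-1}\), which is \((1-\kappa)^{-1}\)-Lipschitz. ∎

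The decoder needs only \(Z^L\). It does not use the encoder's codebooks.

### 2.5 Masked Completion

Suppose that only the coordinates \(\Omega_i\subseteq[d]\) of column \(i\) are visible. For images, a column is a whole image and \(\Omega_i\) lists its visible pixels. Fill the masked entries with independent Gaussian noise of large variance \(T_0\). In (2), use precision \(T\) on the visible entries and \(t\) on the masked ones. Then run (3) on the masked entries alone, from \(t=T_0\) down to \(t=T\).

**Theorem 3** (Informal version of Theorem 10). *If the visible marginals identify \(\nu_\star\) within \(\mathcal C\), and \(H_T=o(N)\), then the completed columns have asymptotically the same empirical statistics as the unmasked columns, jointly with their masks.*

The completion thus reproduces the conditional distribution of the missing entries, including its spread. For generic subspaces, three visible coordinates per column suffice (Appendix C).

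## 3 Statistical Evaluations

We now compare the encoder with the best possible estimators. The proofs are in Appendix D.

**Unrestricted codebooks.** Here the network is told nothing about the data except the noise level.

**Corollary 4.** *Use \(\mathcal C_{\rm all}\) and any depth \(L\ge N\). Fix \(d\), \(T\), and a sub-Gaussian \(\nu_\star\).*

*(a) For fixed \(\tau\), every \(\rho>0\), and every \(a<\tau/(2T)\),*
\[
\sup_{|z|\le\rho}|f(z)-\Psi(z)|=O_P(N^{-a}).
\]

*(b) If \(\nu_\star\) has bounded support, this holds for every \(a<1/2\).*

*(c) For \(\tau=(\log N)^{-2}\), the empirical measure \(\mu^L\) of the output tokens satisfies \(\mathbb E\,W_1(\mu^L,\nu_\star)=O((\log N)^{-1/2})\) in Wasserstein distance. For bounded support, the bound is \(O(\log\log N/\log N)\).*

*The bounds are uniform over distributions with a common sub-Gaussian bound or support radius. Over such families, no estimator improves the threshold \(\tau/(2T)\) in (a), the threshold \(1/2\) in (b), or the bounded-support rate in (c).*

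**Unions of subspaces.** Here the subspaces are unknown and may intersect, and the noise may be large.

**Corollary 5.** *For \(\nu_\star\in\mathcal C=\mathcal C_{\rm sub}\), Theorem 6 holds with \(H=Kdp\log(1+4dN/\tau)\). Suppose also that the true subspaces are distinct, that \(L\ge N\), and that \(d,K,p,T,\tau\) are fixed. Then at every layer the fitted projections \(U_kU_k^\top\) have expected error \(O(N^{-1/2}\log^{3/2}N)\), up to relabeling. The same rate holds in probability for \(\sup_{|z|\le\rho}|f(z)-\Psi(z)|\).*

## 4 Conclusion

Gradient descent on the rate-distortion function of a finite set of tokens reverses diffusion, has an exact inverse, and completes masked data. This establishes the principle behind white-box autoencoders for the exact coding rate. Our results do not cover the MSSA and ISTA blocks used in practice, or strongly correlated tokens. They also do not bound the cost of fitting a codebook, which is a convex problem for \(\mathcal C_{\rm all}\) and a nonconvex one for \(\mathcal C_{\rm sub}\).

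## References

- R. Blahut (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory* 18.
- K. H. R. Chan, Y. Yu, C. You, H. Qi, J. Wright, Y. Ma (2022). ReduNet: A white-box deep network from the principle of maximizing rate reduction. *JMLR* 23.
- D. Donoho (2002). The Kolmogorov sampler. Technical report, Stanford University.
- D. Fremlin (2001). *Measure Theory*, Volume 2.
- S. Ganguly, A. Sengupta (2026). Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits. arXiv:2612.16942.
- S. Ghosal, A. van der Vaart (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.
- T. Kim, B. Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.
- G. Li, Y. Wei, Y. Chen, Y. Chi (2023). Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.
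- B. Lindsay (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- D. Pai, Z. Wu, S. Buchanan, Y. Yu, Y. Ma (2024). Masked completion via structured diffusion with white-box transformers. *ICLR*.
- P. Rigollet, J. Weed (2018). Entropic optimal transport is maximum-likelihood deconvolution. arXiv:1809.05572.
- S. Saha, A. Guntuboyina (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.
- M. Sander, P. Ablin, M. Blondel, G. Peyré (2022). Sinkformers: Transformers with doubly stochastic attention. *AISTATS*.
- Y. Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- M. Smart, S. Ganguly, N. Metya, A. Morozov, A. Sengupta (2026). Attention as in-context empirical Bayes: A two-stage view via particle dynamics. *NeurIPS*; arXiv:2605.29351.
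- J. Song, C. Meng, S. Ermon (2021). Denoising diffusion implicit models. *ICLR*.
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- C. Villani (2009). *Optimal Transport: Old and New*. Springer.
- P. Wang, Y. Lu, Y. Yu, D. Pai, Q. Qu, Y. Ma (2025). Attention-only transformers via unrolled subspace denoising. *ICML*; arXiv:2506.03790.
- T. Weissman, E. Ordentlich (2005). The empirical distribution of rate-constrained source codes. *IEEE Trans. Inf. Theory* 51.
- Y. Wu, P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48; arXiv:1807.07237.
- S. Yakowitz, J. Spragins (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.
- Y. Yang, S. Eckstein, M. Nutz, S. Mandt (2023). Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908.
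- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Y. Yu et al. (2023). White-box transformers via sparse rate reduction. *NeurIPS*.

## A Other Related Work

**Compression and estimation.** Denoising by one round of lossy compression was studied by Donoho (2002) and Weissman and Ordentlich (2005). The links among (2), maximum likelihood deconvolution, and entropic transport are known (Rigollet and Weed, 2018; Yang et al., 2023). A single fit to independent observations is well understood (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020), including polynomial rates for partial deconvolution (Kim and Sen, 2026). Those results describe our first layer. Later layers have no access to the observations, and their inputs depend on all earlier fits.

**Attention and heat flow.** Sander et al. (2022) relate doubly stochastic attention to the heat equation in a limit of infinitely many tokens and vanishing bandwidth. Our attention matrix is instead determined by an optimal codebook at the current noise level.

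**Techniques.** The envelope (5) is due to Shtarkov (1987). For a fixed codebook, (3) is the DDIM step of J. Song et al. (2021), and Li et al. (2023) analyze such samplers through density ratios. Our test functions follow Yatracos (1985), and Lemma 9(ii) is a form of Stein's identity. Lemmas 11–13 use standard moment and identifiability arguments (Ghosal and van der Vaart, 2001; Wu and Yang, 2020; Yakowitz and Spragins, 1968). To our knowledge, the propagation of Shtarkov's envelope through refitted layers is new.

## B Companion to Section 2.3

**Signal model.** We allow the input tokens to be dependent or slightly misspecified.

**Assumption.** Let \(\mathcal C\) be a codebook class with moment bound \(r\), and let \(\nu_\star\in\mathcal C\). Let \(D_0,H,B\) be finite numbers with
\[
D_0=\mathrm{KL}\big(\mathrm{Law}(Z^0)\,\|\,(p_T^\star)^{\otimes N}\big),\qquad H\ge\max_{\ell\le L}H_{t_\ell},
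\]
\[
B^2\ge dT,\qquad B^4\ge\frac1N\sum_i\mathbb E(|z_i^0|+r)^4 .
\]
Put \(\Lambda=TB^2/\tau^2\), so that \(\Lambda\ge d\), and suppose
\[
\delta^2:=\frac{H+D_0+2}{N}+\kappa\Lambda^2\le1 .
\]

Write \(\mu^\ell\psi=\frac1N\sum_i\psi(z_i^\ell)\).

**Theorem 6.** *Under the Assumption, for every \(0\le\ell\le L\),*
\[
\mathbb E\,\|p_{\nu^\ell,T}-p_T^\star\|_1\le C\delta\log(2d/\delta), \tag{6}
\]
*where \(C\) is universal. Moreover, for every measurable \(\psi\) with \(|\psi|\le1\),*
\[
\mathbb E\,\Big|\mu^\ell\psi-\int\psi\,p_{\nu^\ell,t_\ell}\Big|\le3\delta. \tag{7}
\]

**Remark.** Since \(\kappa\le\log(T/\tau)/(2L)\), any depth \(L\ge N\Lambda^2\log(T/\tau)\) gives \(\delta^2\le(H+D_0+3)/N\). This is the threshold in Theorem 1.

*Proof of Theorem 6.* Lemma 8 below shows that Lemma 9 applies to every \(Z^\ell\), with \(D=D_0+N\kappa\Lambda^2\). In particular, Lemma 9(i) gives (7). For (6), we show that certain averages of the tokens are nearly conserved.

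**Test function construction.** Let \(g_j\) be the at most \(e^H\) densities in (4) at level \(T\), and put \(\psi^j=\operatorname{sign}(g_j-p_T^\star)\). Condition (4) implies \(\|p_{\nu,T}-g_j\|_1\le2/N\) for the corresponding \(j\). Hence, for every \(\nu\in\mathcal C\),
\[
\|p_{\nu,T}-p_T^\star\|_1\le\max_j\int\psi^j(p_{\nu,T}-p_T^\star)+4/N. \tag{8}
\]
Let \(\varepsilon=\delta/\sqrt d\) and \(T'=(1+\varepsilon)T\), and define \(u_t^j=\psi^j*\varphi_{T'-t}\) for \(t\le T\). Then \(\partial_tu^j_t=-\frac12\Delta u^j_t\), and
\[
\int u_t^j\,p_{\nu,t}=\int\psi^jp_{\nu,T'}\quad\text{for all }\nu,t. \tag{9}
\]
Dropping \(j\) and writing \(s=T'-t\), we have pointwise
\[
|u_t|\le1,\quad|\nabla u_t|\le\frac1{\sqrt s},\quad|\nabla^2u_t|\le\frac{\sqrt2}s,\quad|\Delta u_t|\le\frac{\sqrt{2d}}s,\quad|\Delta^2u_t|\le\frac{8d}{s^2}. \tag{10}
\]
The bounds on the first and second derivatives follow by differentiating the kernel and applying Cauchy–Schwarz. Here we use \(\operatorname{Var}(\xi^\top A\xi)=2|A|^2\) for standard Gaussian \(\xi\) and symmetric \(A\). The same calculation gives \(\|\Delta\varphi_s\|_1\le\sqrt{2d}/s\), and the last bound follows from \(\Delta^2\varphi_s=\Delta\varphi_{s/2}*\Delta\varphi_{s/2}\).

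**Expansion across one layer.** Let layer \(k\) send \(z\) to \(z^+\), and write \(t=t_k\) and \(t^+=t_{k+1}\). Then
\[
z^+-z=\kappa t\nabla\log p_{\nu^k,t}(z),\qquad u_{t^+}(z)-u_t(z)=\tfrac12\int_{t^+}^t\Delta u_{t'}(z)\,dt',
\]
and \((t-t^+)/2=\kappa t-\kappa^2t/2\). Taylor's theorem and (10) give
\[
u_{t^+}(z^+)-u_t(z)=\kappa t\big[\Delta u_{t^+}+\langle\nabla u_{t^+},\nabla\log p_{\nu^k,t}\rangle\big](z)+\mathrm{rem}, \tag{11}
\]
where, uniformly in \(j\),
\[
|\mathrm{rem}|\le\frac{|z^+-z|^2}{\varepsilon T}+\frac{\kappa^2t\sqrt d}{\varepsilon T}+4\kappa Td\int_{t^+}^t\frac{dt'}{(T'-t')^2}.
\]
Average this bound over tokens, sum over layers, and take expectations. By (15) below and \(\sum_kt_k\le T/\kappa\), the result is at most
\[
\frac{\kappa(\Lambda+\sqrt d+4d)}\varepsilon\le\frac{6\kappa\Lambda^2}\delta\le6\delta .
\]

**Control of the main term.** Apply Lemma 9(ii) at layer \(k\) with
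\[
V_k=\big(t_k(T'-t_{k+1})\big)^{-1/2}+2(T'-t_{k+1})^{-1}.
\]
Since \(\kappa t_k\le t_k-t_{k+1}\),
\[
\sum_k\kappa t_kV_k\le\int_0^T\Big[\frac1{\sqrt{t(T'-t)}}+\frac2{T'-t}\Big]dt\le\pi+2\log(1+1/\varepsilon).
\]
Summing (11) over \(k<\ell\) therefore gives
\[
\mathbb E\max_j|\mu^\ell u^j_{t_\ell}-\mu^0u^j_T|\le C\delta\log(2d/\delta). \tag{12}
\]

**Combining the estimates.** Recall the entropy inequality \(\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h\). With Hoeffding's lemma, it gives
\[
\mathbb E\max_j\Big|\mu^0u_T^j-\int u_T^jp_T^\star\Big|\le\frac{D_0+H+1+N\delta^2/2}{N\delta}\le2\delta. \tag{13}
\]
Lemma 9(i) bounds \(\mathbb E\max_j|\mu^\ell u^j_{t_\ell}-\int u^j_{t_\ell}p_{\nu^\ell,t_\ell}|\) by \(3\delta\). Together with (9), (12), and (13), this yields
\[
\mathbb E\max_j\Big|\int\psi^j(p_{\nu^\ell,T'}-p^\star_{T'})\Big|\le C\delta\log(2d/\delta).
\]
Finally, \(\|\varphi_{T'}-\varphi_T\|_1\le\frac12\int_T^{T'}\|\Delta\varphi_s\|_1ds\le\delta\). So replacing \(T'\) by \(T\) costs at most \(2\delta\), and (8) gives (6). ∎

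### B.1 Key Auxiliary Lemmas

Put \(\alpha=1-\kappa\) and \(\gamma=\kappa/\alpha\). The first lemma is the maximum principle. We state it on \(\mathbb R^n\), with no token structure.

**Lemma 7.** *Let \((\rho_\theta)\) be nonzero measures on \(\mathbb R^n\) with uniformly bounded masses, and let \(F_s=\sup_\theta\rho_\theta*\varphi_s\). Suppose the supremum at level \(t\) is attained at \(\theta(Z)\) for each \(Z\). Let \(m(Z)\) and \(t\Sigma(Z)\) be the mean and covariance of the posterior \(\pi(dX)\propto\varphi_t(Z-X)\rho_{\theta(Z)}(dX)\). Suppose \(G(Z)=\alpha Z+\kappa m(Z)\) is Borel, and let \(c\) be a Borel function with \(c\ge\frac{\gamma^2}2\operatorname{tr}(\Sigma+\Sigma^2)\). Then for all Borel \(h\ge0\),*
\[
\int(h\circ G)\,e^{-c}F_t\le\int h\,F_{\alpha^2t}.
\]

*Proof.* Fix \(Z\). Since \(G(Z)-X=\alpha(Z-m)+(m-X)\),
\[
\frac{|G(Z)-X|^2}{\alpha^2}-|Z-X|^2=2\gamma\langle Z-m,m-X\rangle+(2\gamma+\gamma^2)|m-X|^2 .
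\]
Use \(\theta(Z)\) as a candidate in \(F_{\alpha^2t}(G(Z))\), and apply Jensen's inequality under \(\pi\). This gives
\[
F_{\alpha^2t}(G(Z))\ge\alpha^{-n}F_t(Z)\exp\big(-(\gamma+\gamma^2/2)\operatorname{tr}\Sigma\big).
\]

Next, \(\Phi=\frac12|\cdot|^2+t\log F_t\) is a finite-valued supremum of smooth convex functions. The one indexed by \(\theta(Z)\) touches \(\Phi\) from below at \(Z\), with gradient \(m(Z)\) and Hessian \(\Sigma(Z)\). Thus \(m(Z)\in\partial\Phi(Z)\), so \(G\) is strongly monotone and hence injective.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), at almost every \(Z\) the function \(\Phi\) has a second-order expansion, and every selection of \(\partial\Phi\) has derivative \(\nabla^2\Phi(Z)\). The touching property gives \(\nabla^2\Phi\succeq\Sigma\) at these points. Since \(\log(1+x)\ge x-x^2/2\) for \(x\ge0\),
\[
\det\nabla G\ge\alpha^n\det(I+\gamma\Sigma)\ge\alpha^n\exp\big(\gamma\operatorname{tr}\Sigma-\tfrac{\gamma^2}2\operatorname{tr}\Sigma^2\big).
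\]
When we multiply the last two inequalities, the first-order terms cancel. We obtain \(e^{-c}F_t\le(F_{\alpha^2t}\circ G)\det\nabla G\) almost everywhere.

For an injective map that is differentiable on a measurable set \(E\), the change of variables formula \(\int_E(q\circ G)|\det\nabla G|=\int_{G(E)}q\) holds (Fremlin, 2001, 263D). Taking \(q=hF_{\alpha^2t}\) completes the proof. ∎

Injectivity is what removes the cost of refitting. Inputs that select different codebooks cannot be sent to the same output.

**Lemma 8.** *Under the Assumption, for every \(\ell\le L\) and Borel \(h\ge0\),*
\[
\mathbb E\,h(Z^\ell)\le D_0+N\kappa\Lambda^2+\log\int e^hF_{t_\ell}. \tag{14}
\]
*In addition,*
\[
\frac1N\sum_{k<L}\mathbb E|Z^{k+1}-Z^k|^2\le\kappa T\Lambda. \tag{15}
\]

*Proof.* The posterior of \(x\) given \(z\) reweights \(\nu\) by a decreasing function of \(|z-x|^2\). Such a reweighting cannot increase the mean of \(|z-x|^2\), so
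\[
|m_{\nu,t}(z)-z|^2+\operatorname{tr}\operatorname{Cov}(x\mid z)\le\int|z-x|^2d\nu\le(|z|+r)^2. \tag{16}
\]
Put \(A_i^k=|z_i^k|+r\). By (16), \(|z_i^{k+1}-z_i^k|\le\kappa A_i^k\). Hence
\[
A_i^k\le(1+\kappa)^kA_i^0\le\sqrt{T/t_k}\,A_i^0 .
\]
Also \(\sum_{k<L}\tau/t_k\le\alpha^2/\kappa\). These bounds give (15), because \(B^2/\tau\le\Lambda\).

Apply Lemma 7 to the measures \(\nu^{\otimes N}\), \(\nu\in\mathcal C\). The matrix \(\Sigma\) is block diagonal, and by (16) its \(i\)th block has trace at most \(b_i^k=(A_i^k)^2/t_k\). We may therefore take \(c_k(Z^k)=\frac{\gamma^2}2\sum_i(b_i^k+(b_i^k)^2)\). Since \(b_i^k\le T(A_i^0)^2/t_k^2\) and \(\Lambda\ge1\),
\[
\mathbb E\sum_{k<L}c_k(Z^k)\le N\gamma^2\Lambda^2\sum_{k<L}\frac\tau{t_k}\le N\kappa\Lambda^2. \tag{17}
\]

Let \(P\) be the input law with density \((p_T^\star)^{\otimes N}\le F_T\). We claim that for all Borel \(q\ge0\),
\[
\mathbb E_P\Big[q(Z^\ell)\,e^{-\sum_{k<\ell}c_k(Z^k)}\Big]\le\int q\,F_{t_\ell}.
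\]
This holds for \(\ell=0\). For the inductive step, apply it to \((q\circ G)e^{-c_\ell}\), where \(G\) is layer \(\ell\), and use Lemma 7.

Now take \(q=e^h\), and apply the entropy inequality to \(h(Z^\ell)-\sum_{k<\ell}c_k(Z^k)\), viewed as a function of \(Z^0\). With (17), this gives (14). ∎

**Lemma 9.** *Suppose \(\mathbb E\,h(Z)\le D+\log\int e^hF_t\) for all Borel \(h\ge0\), where \(D\ge0\). Suppose also that \(H_t\le H\) and \((D+H+2)/N\le\delta^2\le1\). Let \(\hat\nu\) be the optimal codebook of \(Z\) at level \(t\), and let \(j\) range over at most \(e^H\) values.*

*(i) For deterministic functions with \(|\psi_i^j|\le1\),*
\[
\mathbb E\max_j\Big|\frac1N\sum_i\Big(\psi_i^j(z_i)-\int\psi_i^jp_{\hat\nu,t}\Big)\Big|\le3\delta .
\]

*(ii) For deterministic smooth functions with \(t^{-1/2}\sup|\nabla u^j|+\sup|\nabla^2u^j|\le V\),*
\[
\mathbb E\max_j\Big|\frac1N\sum_i\big[\Delta u^j+\langle\nabla u^j,\nabla\log p_{\hat\nu,t}\rangle\big](z_i)\Big|\le5V\delta .
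\]

*Proof.* (i) Let \(X(Z)\) be \(N\) times the maximum. Let \(X_k\) be the same quantity with the density \(g_k\) from (4) in place of \(p_{\hat\nu,t}\). For each \(Z\), some \(k\) satisfies both \(F_t(Z)\le e\prod_ig_k(z_i)\) and \(X\le X_k+2\). Summing over \(k\), \(j\), and signs, Hoeffding's lemma gives
\[
\int e^{\delta X}F_t\le2\exp(1+2\delta+2H+N\delta^2/2).
\]
Hence \(\delta\,\mathbb EX\le D+2H+4+N\delta^2/2\le3N\delta^2\).

(ii) Let \(S_j(Z)\) be the sum over \(i\) in the statement. For \(|\lambda|\le1/(2V)\), the map \(z_i\mapsto z_i'=z_i+\lambda\nabla u^j(z_i)\) is a diffeomorphism. Use \(\hat\nu(Z)\) as a candidate in \(F_t(Z')\). Since \(\nabla^2\log p_{\hat\nu,t}\succeq-I/t\),
\[
\log\frac{F_t(Z')}{F_t(Z)}\ge\sum_i\Big[\lambda\langle\nabla u^j,\nabla\log p_{\hat\nu,t}\rangle-\frac{\lambda^2|\nabla u^j|^2}{2t}\Big](z_i).
\]
Since \(\log(1+x)\ge x-x^2\) for \(|x|\le1/2\), we also have
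\[
\log\det(I+\lambda\nabla^2u^j)\ge\lambda\Delta u^j-\lambda^2|\nabla^2u^j|^2 .
\]
Changing variables in \(\int F_t(Z')\,dZ'\) therefore gives
\[
\int e^{\lambda S_j}F_t\le e^{N\lambda^2V^2}\int F_t\le e^{N\lambda^2V^2+H+1}.
\]
Take \(\lambda=\pm\delta/(2V)\), and sum over \(j\) and signs. Then
\[
\frac\delta{2V}\,\mathbb E\max_j|S_j|\le D+2H+2+\frac{N\delta^2}4\le\frac94N\delta^2 .\qquad∎
\]

## C Companion to Section 2.5

**Signal model.** Let the complete columns be independent with density \(p_T^\star\), where \(\nu_\star\in\mathcal C\) and \(N\ge2\). Let \(B\) satisfy the two conditions in the Assumption for these columns. The masks are deterministic. Write \(p^\Omega\) for the marginal of a density on the coordinates \(\Omega\), and set
\[
d_\Omega(\nu)=\frac1N\sum_i\|p_{\nu,T}^{\Omega_i}-(p_T^\star)^{\Omega_i}\|_1 .
\]
Let \(\varpi\) be any concave nondecreasing function with \(\|p_{\nu,T}-p_T^\star\|_1\le\varpi(d_\Omega(\nu))\) on \(\mathcal C\).

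The map \(\nu\mapsto p_{\nu,T}\) is continuous from the weak topology to \(L^1\). Suppose that the masks whose frequencies stay bounded below identify \(\nu_\star\). Compactness of \(\mathcal C\) then gives a choice of \(\varpi\), independent of \(N\), with \(\varpi(0+)=0\).

**Theorem 10.** *Run the procedure of Section 2.5 with \(T_0=NB^2\) and \(\kappa\le(T/B^2)^6/(256N^5)\). Suppose \(\delta^2:=(H_T+4)/N\le1\). Then for any deterministic functions with \(|\psi_i|\le1\), which may depend on the masks, the output \(\hat Z\) satisfies*
\[
\mathbb E\Big|\frac1N\sum_i\Big(\psi_i(\hat z_i)-\int\psi_i\,p_T^\star\Big)\Big|\le3\delta+\varpi(6\delta).
\]

*Proof.* Split column \(i\) into its visible part \(v_i\) and masked part \(y_i\), and split a codeword into the corresponding parts \((x_i',x_i'')\). For fixed \(v=(v_i)\), let \(\rho_\nu^v\) be the image of the measure \(\prod_i\varphi_T(v_i-x_i')\nu(dx_i)\) under projection onto the masked coordinates. The completion layers are the maps of Lemma 7 for the family \((\rho_\nu^v)_{\nu\in\mathcal C}\). We apply that lemma for each \(v\), integrate over \(v\), and repeat the proof of Lemma 8 with two changes.

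First, the reference law \(P\) of \((v,y)\) has density \((\rho^v_{\nu_\star}*\varphi_{T_0})(y)\). It has the same \(v\)-marginal as the actual initialization. Given \(v\), it is a mixture of the laws \(\mathcal N(x'',T_0I)\), whereas the initialization is \(\mathcal N(0,T_0I)\). Convexity of relative entropy bounds the initial divergence by \(Nr^2/(2T_0)\le1/2\).

Second, apply the reweighting argument behind (16) to \(|y_i-x''|^2/t+|v_i-x'|^2/T\). It bounds the posterior mean of \(|y_i-x''|^2\) by \(A_i^2\), where now
\[
A_i=|y_i|+r+\sqrt{T_0/T}\,(|v_i|+r).
\]
Again \(A_i^{k+1}\le(1+\kappa)A_i^k\), and the \(L^4\) norm of \(A_i^0\) is at most \(4B\sqrt{T_0/T}\). So (17) holds with \(\Lambda\) replaced by \(16N^2(B^2/T)^3\), and its right side is at most \(1\).

It follows that \(\hat Z\) satisfies the hypothesis of Lemma 9 at level \(T\), with \(D=2\) and \(H=H_T\). Let \(\hat\nu\) be its optimal codebook, and take
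\[
\psi_i^j=\operatorname{sign}\big(g_j^{\Omega_i}-(p_T^\star)^{\Omega_i}\big).
\]
These tests depend only on visible entries, which never change. By Lemma 9(i), their empirical averages are within \(3\delta\) of their means under \(p_{\hat\nu,T}\). By the argument for (13), they are within \(2\delta\) of their means under \(p_T^\star\). Both bounds hold for the expected maximum over \(j\). As in (8), we conclude that \(\mathbb E\,d_\Omega(\hat\nu)\le5\delta+4/N\le6\delta\).

Jensen's inequality gives \(\mathbb E\|p_{\hat\nu,T}-p_T^\star\|_1\le\varpi(6\delta)\). Applying Lemma 9(i) to \((\psi_i)\) finishes the proof. ∎

**Remark.** Fix a model in \(\mathcal C_{\rm sub}\) with \(d\ge3\) whose projections have distinct \((1,1)\) entries. Suppose each triple \(\{1,j,j'\}\) is visible in a fixed positive fraction of the columns. Lemma 13 recovers the corresponding \(3\times3\) blocks of the projections, up to relabeling, with error \(O(d_\Omega)\). The \((1,1)\) entries align the labels across triples. Thus \(\varpi\) may be taken linear, and the completion error is \(O(\sqrt{\log N/N})\).

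## D Companion to Section 3

Constants in this appendix may depend on the fixed parameters, but not on \(N\), \(L\), or \(k\). We write \(\mathcal F\) for the Fourier transform.

*Proof of Corollary 4.* **Reduction to a ball.** Choose \(r=C\sqrt{\log N}\) so that all clean and noisy tokens have norm at most \(r\) with probability \(1-O(N^{-2})\). On this event, the convex hull property of Section 2.2 shows that \(\mathcal C_{\rm all}\) and \(\mathcal C_r\) have the same minimizers at every layer. We use the same selection for both.

Let \(\nu_\star'\) be \(\nu_\star\) conditioned on the ball. Replace each clean token outside the ball by an independent draw from \(\nu_\star'\). This changes nothing on the good event. The bad event contributes \(O(N^{-1}\sqrt{\log N})\) to (c), by Cauchy–Schwarz and the convex hull property. It therefore suffices to study the modified input with the class \(\mathcal C_r\).

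Theorem 6 and Lemma 11 now give, in all three cases,
\[
\delta+\max_\ell\mathbb E\,\eta_\ell\le N^{-1/2}(\log N)^C,\qquad\eta_\ell:=\|p_{\nu^\ell,T}-p_T^\star\|_1. \tag{18}
\]
By the definition of \(\eta_\ell\),
\[
|\mathcal F(\nu^\ell-\nu_\star)(\omega)|\le\min\{2,\ \eta_\ell e^{T|\omega|^2/2}\}. \tag{19}
\]

**Parts (a) and (b).** Fix a ball containing the unit neighborhood of all trajectories of (1) started from \(|z|\le\rho\). It exists by (16). Let \(\epsilon_\ell\) be the \(C^1\) distance between \(p_{\nu^\ell,t_\ell}\) and \(p^\star_{t_\ell}\) on this ball.

For \(0<\theta<\tau/T\), Fourier inversion and (19) give
\[
\epsilon_\ell\le C\eta_\ell^\theta\int(1+|\omega|)e^{-(\tau-\theta T)|\omega|^2/2}d\omega\le C\eta_\ell^\theta .
\]
For bounded support, apply Lemma 12 to \(h(x)=\varphi_t(z-x)/w(x)\) and to its first derivatives in \(z\). The function \(h\) is a Gaussian with bounded height, bounded center, and precision in \([1/(2T),1/\tau]\). Hence \(M_j\le C^{j+1}\sqrt{j!}\) for all these functions, and \(\epsilon_\ell\le C^k(\eta_\ell+1/k!)\). Take \(k=\lceil c\log N\rceil\) with \(c\) small. In both cases, (18) gives \(r\max_\ell\mathbb E\,\epsilon_\ell=O(N^{-a})\) throughout the stated range of \(a\).

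At a fixed noise level,
\[
m_\nu-m_{\nu_\star}=\frac{t\nabla(p_\nu-p^\star)+(m_\nu-z)(p^\star-p_\nu)}{p^\star}.
\]
Since \(|m_{\nu^\ell}|\le r\) and \(p_t^\star\) is bounded below on the ball, the posterior means differ there by at most \(Cr\epsilon_\ell\).

In the time \(s=\frac12\log(T/t)\), equation (1) reads \(dz/ds=m_{\nu_\star,t}(z)-z\). This field is smooth, and each layer advances \(s\) by \(\kappa+O(\kappa^2)\). As long as the largest trajectory error \(e_\ell\) is at most \(1\),
\[
e_{\ell+1}\le(1+C\kappa)e_\ell+C\kappa r\epsilon_\ell+C\kappa^2 .
\]
Since \(\kappa L\le C\), induction gives \(e_L\le C(\kappa+\kappa r\sum_\ell\epsilon_\ell)\) whenever the right side is at most \(1\). Markov's inequality proves (a) and (b).

**Part (c).** Let \(\sigma\) be a signed measure of total variation at most \(2\), and let \(q\) be integrable. Convolve \(q\) at scale \(b\) with an even Schwartz kernel of integral one whose Fourier transform is supported in the unit ball. This gives
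\[
\Big|\int q\,d\sigma\Big|\le C\min\{b\operatorname{Lip}q,\ b^2\sup|\nabla^2q|\}+C\|q\|_1\int_{|\omega|\le1/b}|\mathcal F\sigma|. \tag{20}
\]
To bound \(W_1\), it suffices to test \(1\)-Lipschitz functions \(q\) with \(q(0)=0\). Clipping \(q\) to \(\pm(2r-|x|)_+\) preserves its Lipschitz bound and its values on \(|x|\le r\), and gives \(\|q\|_1\le Cr^{d+1}\). It changes \(\int q\,d\nu_\star\) by \(O(1/N)\).

Apply (20) to \(\sigma=\mu^L-\nu^L*\varphi_\tau\) with \(b=1/\log N\), using (7) for sines and cosines. Since \(W_1(\nu^L*\varphi_\tau,\nu^L)\le\sqrt{d\tau}\), the expectation of \(W_1(\mu^L,\nu^L)\) on the good event is \(O(1/\log N)\). Next apply (20) to \(\sigma=\nu^L-\nu_\star\) with \(b^2=2T/\log N\). By (18) and (19), \(\mathbb E\,W_1(\nu^L,\nu_\star)=O((\log N)^{-1/2})\).

For bounded support, take \(\sigma=w\cdot(\nu^L-\nu_\star)\) and \(k=\lfloor\log N/(8\log\log N)\rfloor\). For a small constant \(c\), Lemma 12 with \(h(x)=e^{i\langle\omega,x\rangle}\) gives
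\[
\xi:=\sup_{|\omega|\le ck}|\mathcal F\sigma(\omega)|\le(Ck)^{2k}\eta_L+2^{-k}\le N^{1/4}\eta_L+2^{-k}
\]
for large \(N\). Fix a smooth compactly supported \(\chi\) with values in \([0,1]\) that equals \(1\) on the support of \(\nu_\star\). Then
\[
\Big|\int q\,d(\nu^L-\nu_\star)\Big|\le\Big|\int\frac{q\chi}w\,d\sigma\Big|+r\int(1-\chi)\,d\nu^L=\Big|\int\frac{q\chi}w\,d\sigma\Big|+r\Big|\int\frac\chi w\,d\sigma\Big| .
\]
By (20) with \(b=1/(ck)\), this is at most \(C(1/k+r/k^2+rk^d\xi)\), uniformly in \(q\). Its expectation is \(O(1/k)\), as required.

**Optimality.** It suffices to consider \(d=1\). For \(\nu_\star=\delta_x\), we have \(\Psi(0)=(1-\sqrt{\tau/T})x\), so (b) contains Gaussian mean estimation. For (c), the minimax \(W_1\) risk over distributions on a fixed interval has order \(\log\log N/\log N\) (Wu and Yang, 2020, Theorem 5 and its matching lower bound).

For (a), let \(\nu_\pm\) have densities \((1\pm\sin\omega x)\varphi_s(x)\), and put \(v_t=st/(s+t)\). Then
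\[
p_{\pm,t}(z)=\varphi_{s+t}(z)\Big(1\pm e^{-\omega^2v_t/2}\sin\frac{\omega sz}{s+t}\Big).
\]
Choose \(\omega^2v_T=\log N\). The two \(N\)-sample laws then have bounded relative entropy, so no test separates them with error tending to zero.

In one dimension the flow is increasing, so it preserves quantiles. The distribution function of \(p_{+,t}\) at \(0\) differs from \(1/2\) by \(O(N^{-1/2})\) at \(t=T\). Integration by parts shows that at \(t=\tau\) the difference has order \(N^{-v_\tau/(2v_T)}/\omega\). The densities are bounded, so
\[
|\Psi_+(0)|\gtrsim N^{-v_\tau/(2v_T)}/\sqrt{\log N}.
\]
By symmetry, \(\Psi_-(0)=-\Psi_+(0)\). Every estimator therefore has error of at least this order with probability bounded below, under one of the two laws. Finally, \(v_\tau/v_T\to\tau/T\) as \(s\to\infty\). ∎

*Proof of Corollary 5.* Lemma 11 gives \(H\). With the parameters fixed, (6) is \(O(N^{-1/2}\log^{3/2}N)\), and Lemma 13 transfers this bound to the projections. The posterior mean is smooth in the projections, so the trajectory recursion above gives the last claim. ∎

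### D.1 Generic Estimates

**Lemma 11.** *For \(\mathcal C_r\), \(H_t\le C_d(1+r^2/t+\log N)^{d+2}\). For \(\mathcal C_{\rm sub}\), \(H_t\le Kdp\log(1+4dN/t)\).*

*Proof.* For \(\mathcal C_r\), rescale so that \(t=1\). Every density in the class is bounded by \(Q(z)=e^{-(|z|-r)_+^2/2}\). Define \(\zeta\) by \(\sqrt\zeta\int\sqrt Q=1/N\), and let \(k=\lceil e^3r^2+\log(4/\zeta)\rceil\).

By Fourier inversion, \(|\partial^\beta\varphi_1|\le\sqrt{\beta!}\), and the \(k\)th derivative in any unit direction is at most \(\sqrt{k!}\). The Taylor polynomial of \(x\mapsto\varphi_1(z-x)\) of degree \(k-1\) thus has coefficients bounded by \(1\). Its error on \(|x|\le r\) is at most \(r^k/\sqrt{k!}\le\zeta/4\). Consequently, codebooks whose moments of order below \(k\) agree to within \(\zeta/(2k^d)\) have densities within \(\zeta\) of each other.

These moments are bounded by \((1+r)^k\). Partitioning their range gives a uniform \(\zeta\)-net of densities \(p_j\) with log-cardinality at most \(C_dk^{d+2}\). The functions \(p_j+\min(\zeta,Q)\) dominate the class and have mass at most \(1+1/N\). Normalizing them gives (4).

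For \(\mathcal C_{\rm sub}\), the volume bound gives a \(t/(2dN)\)-net of the bases, in operator norm, with at most \((1+4dN/t)^{dp}\) points. Let \(P\) and \(P'\) be the projections of a basis and of its nearest net point. Then \(P+tI\preceq\lambda(P'+tI)\) with \(\lambda=1+1/(dN)\), and \(\det(P+tI)=\det(P'+tI)\). So the density of \(\mathcal N(0,P+tI)\) is at most \(\lambda^{d/2}\le1+1/N\) times that of \(\mathcal N(0,\lambda(P'+tI))\). Apply this to each of the \(K\) components. ∎

**Lemma 12.** *Let \(\nu_\star\) have bounded support, let \(\nu\) be any codebook, and put \(\eta=\|p_{\nu,T}-p_T^\star\|_1\) and \(w(x)=e^{-|x|^2/4T}\). For smooth \(h\), let \(M_j=\max_{|\beta|=j}\sup|\partial^\beta h|\). Then for every \(k\ge1\),*
\[
\Big|\int hw\,d(\nu-\nu_\star)\Big|\le C^k\Big(\eta\sum_{j\le2k}\frac{M_j}{\sqrt{j!}}+\frac{M_{2k}}{(2k)!}\Big).
\]

*Proof.* The Fourier transform of \(w\) is a multiple of \(e^{-T|\omega|^2}\). Cauchy's estimate, with radius \(\sqrt{\beta_i}\) in coordinate \(i\), bounds its \(\beta\)-derivative by \(C^{|\beta|+1}\sqrt{\beta!}\,e^{-3T|\omega|^2/4}\). Fourier inversion and the bound (19) for \(\nu\) give
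\[
\Big|\int x^\beta w\,d(\nu-\nu_\star)\Big|\le C^{|\beta|+1}\sqrt{\beta!}\,\eta. \tag{21}
\]
Expand \(h\) at the origin to degree \(2k-1\). The polynomial part is controlled by (21) and \(\beta!\ge|\beta|!/d^{|\beta|}\). The remainder is at most \(d^{2k}M_{2k}\sum_ix_i^{2k}/(2k)!\). By (21) and the bounded support of \(\nu_\star\),
\[
\int x_i^{2k}w\,d(\nu+\nu_\star)\le C^k\big(1+\sqrt{(2k)!}\,\eta\big).
\]
Combining these estimates proves the lemma. ∎

**Lemma 13.** *For symmetric matrices \(0\preceq S_k\preceq I\), let \(\nu_S=\frac1K\sum_k\mathcal N(0,S_k)\). If \(S_1^\star,\dots,S_K^\star\) are distinct matrices of this kind, there is a constant \(C\) such that for all \(S\),*
\[
\min_\pi\max_k|S_{\pi(k)}-S_k^\star|\le C\|p_{\nu_S,T}-p_{\nu_{S^\star},T}\|_1,
\]
*where \(\pi\) ranges over permutations.*

*Proof.* Let \(J(S)\) be the function \(\omega\mapsto\sum_ke^{-\omega^\top S_k\omega/2}\) on the unit ball. Then \(\sup|J(S)-J(S^\star)|\) is at most \(Ke^{T/2}\) times the \(L^1\) distance in the statement.

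Along a generic line \(\omega=sv\), distinct matrices give distinct values of \(v^\top S_kv\). The functions \(s\mapsto e^{-s^2a/2}\) are linearly independent for distinct \(a\). Hence \(J(S)=J(S^\star)\) only if \(S\) is a permutation of \(S^\star\).

The differential of \(J\) at \(S^\star\) sends \((E_k)\) to \(-\frac12\sum_k(\omega^\top E_k\omega)e^{-\omega^\top S_k^\star\omega/2}\). It is injective for the same reason. This proves the bound near each permutation of \(S^\star\), and compactness proves it elsewhere. ∎
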